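# Limits of Collaboration in Private Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In private distributed learning, $k$ parties with different data distributions want to agree on one classifier without trusting a server. A trusted curator can learn any finite class $\mathcal H$ to error $\alpha$ with $\varepsilon$-differential privacy from $O(\log|\mathcal H|/(\alpha\varepsilon))$ records in total, so each party's share shrinks as more parties join. We show that without a curator this benefit of collaboration can disappear.

For $d$-bit examples, we prove that the worst-case number of records needed by *each* party is $\tilde\Theta(\sqrt d\,\log|\mathcal H|/(\alpha\varepsilon))$, up to polylogarithmic factors in $d$, $\log|\mathcal H|$, $k$, $1/\alpha$ and $1/\delta$. With this many records, a party could publish private synthetic data on its own. The lower bound holds for noiseless data, improper learners, $(\varepsilon,\delta)$-privacy and unlimited interaction.

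For any fixed $\gamma>0$, the $\sqrt d$ barrier persists up to $k=|\mathcal H|^{1-\gamma}$ parties. This exponent is optimal, since about $|\mathcal H|$ parties with one record each can test every classifier separately.

## 1 Introduction

Sensitive data is often divided among many organizations, each serving a different population. A main reason for them to learn jointly is that none has enough data alone. When no server is trusted, everything they say to one another must be differentially private. Can a large number of parties then make up for small local datasets?

Two extreme cases are understood [KLNRS08]. If one party holds all the data, a private form of Occam's razor learns any finite class $\mathcal H$ from $O(\log|\mathcal H|/(\alpha\varepsilon))$ records. If each party holds one record, private learning is equivalent to statistical query learning, and may need $|\mathcal H|^{\Omega(1)}$ parties. Balcan et al. [BBFM12] considered privacy in the intermediate setting, where each party has many records from its own distribution. To our knowledge, the sample complexity of learning a general finite class in this setting has remained open. Hard instances for the one-record case, such as parities, become easy once a party has enough records to learn by itself.

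In this paper, we determine this sample complexity up to logarithmic factors. Suppose that examples have $d$ bits and $|\mathcal H|\le 2^\nu$. Our main result (Theorem 6.2) gives classes for which each party needs

$$
n\;\ge\;\frac{\nu\sqrt d}{\alpha\varepsilon\,\log k\cdot\operatorname{polylog}(d\nu)}
$$

records, for any $2\le k\le2^{(1-\gamma)\nu}$ with $\log k\le d/\operatorname{polylog}(d\nu)$. Known tools give a protocol with $n=\tilde O(\nu\sqrt d/(\alpha\varepsilon))$. Thus, in the worst case, removing the curator multiplies the total amount of data by about $k\sqrt d$.

The bound also yields a sharp transition in the number of parties (Corollary 6.3). Fix the accuracy and $\varepsilon$. There is a class of $\operatorname{poly}(d)$ classifiers that a curator learns from $O(\log d)$ records. Without a curator, each party needs $\tilde\Theta(\sqrt d)$ records whether there are two parties or $|\mathcal H|^{0.99}$. With $O(|\mathcal H|\log|\mathcal H|)$ parties, one record each is enough.

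The difficulty is that small leaks add up. The usual privacy arguments show that a party reveals little about a typical coordinate of its data, but polynomially many parties can together reveal every coordinate. We need each party to reveal only about $1/|\mathcal H|$ bits about a target that labels all of its data correctly. We arrange the parties in pairs, and let the label for each pair be a different coordinate of the example. The target computes the address of this coordinate from noisy auxiliary data, by adding up a few secret positions. We prove that, to any private protocol, these addresses look independent. Each pair is then left to solve its own problem.

**Outline.** Section 2 gives the model, and Section 3 the upper bound. Section 4 limits what a transcript reveals about the distribution behind a dataset. Section 5 amplifies this limit so that it holds against very many parties. Section 6 proves the main result.

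**Related Work.** Multiparty differential privacy was studied by Beimel, Nissim and Omri [BNO08], and McGregor et al. [MMPRTV10] separated two parties from a curator for tasks such as Hamming distance. The privacy requirement we use is also standard in cross-silo federated optimization [LR23]. Lower bounds for private selection are known in the local model [Ull18], in the pan-private and one-round robust shuffle models [CU21], and for Gaussian aggregation [AFNNTZ26]. Our parties are less restricted: each may compute arbitrarily on its whole dataset, over any number of rounds. Lower bounds for a curator do apply to them, but these bound only the total $kn$.

Our proofs borrow several techniques. Lemma 4.1 is a fingerprinting argument [BUV14, DSSUV15] written with score functions, as in [CWZ23]. Lemma 4.3 combines it with the cut-and-paste argument of Bar-Yossef et al. [BJKS04]. Lemma 4.2 resembles the max-information bound of Rogers et al. [RRST16], but it concerns the unknown distribution, whereas theirs concerns records drawn from a fixed one. Deriving a key from a few secret positions of a long string is an idea from bounded-storage cryptography [Mau92, Vad04]. We analyze it using a Fourier inequality in the manner of Gavinsky et al. [GKKRW07], and Maurey's sampling method as used by Rudelson and Vershynin [RV08].

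## 2 Background

Logarithms are base 2, except for $\ln$. We assume $0<\varepsilon\le1$ throughout.

**Model.** Let $\mathcal H$ be a class of at most $2^\nu$ functions $\mathcal X\to\{\pm1\}$, where $|\mathcal X|\le2^d$. Party $j\in[k]$ holds $n$ independent records from a distribution $\mathcal D_j$ on $\mathcal X\times\{\pm1\}$. The parties have private randomness and write finite messages on a public board, for any number of rounds. The transcript $\tau$ determines an output classifier, which need not belong to $\mathcal H$. Public coins and an untrusted server can both be simulated on the board.

The protocol is *$(\varepsilon,\delta)$-private* if, for every two inputs $I,I'$ that differ in one record and every set $E$ of transcripts,

$$
\Pr[\tau\in E\mid I]\le e^\varepsilon\Pr[\tau\in E\mid I']+\delta .
$$

This is an information-theoretic requirement, and no secure aggregation primitive is assumed.

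The distributions are *realizable* if some $h^*\in\mathcal H$ has zero error on all of them. The protocol *$\alpha$-learns* $\mathcal H$ if, for all realizable distributions, its output has error at most $\alpha$ on $\frac1k\sum_j\mathcal D_j$ with probability at least $2/3$.

**Product structure.** Each message depends only on the board and on its sender's data and coins. Hence, for datasets $I_1,\dots,I_k$,

$$
\Pr[\tau\mid I_1,\dots,I_k]=\prod_j a_j(\tau,I_j) \tag{1}
$$

for some nonnegative functions $a_j$.

**Private query release.** We use private multiplicative weights [HR10; DR14, Section 4.2] in the following form. Let $Q$ be a set of Boolean queries on a domain of size at most $2^{d+1}$, and let $\rho,\beta,\delta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-private algorithm that, given

$$
m=O\!\left(\frac{\sqrt{d\log(1/\delta)}\,\log(|Q|d/(\rho\beta))}{\rho^2\varepsilon}\right) \tag{2}
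$$

records, estimates the empirical means of all queries within $\rho$, with probability at least $1-\beta$.

**One record per party.** Divide the parties at random into $|\mathcal H|$ equal teams, one for each classifier. Each party uses randomized response to report whether its team's classifier errs on its record. By Hoeffding's inequality, teams of size $O(\log|\mathcal H|/(\alpha\varepsilon)^2)$ estimate every error on the mixture within $\alpha/2$. So $n=1$ suffices once

$$
k\ge C|\mathcal H|\log|\mathcal H|/(\alpha\varepsilon)^2 \tag{3}
$$

for an absolute constant $C$.

## 3 A $k$-Party Protocol

We first record the upper bound that we will match. Applying (2) directly would cost a factor $1/\alpha^2$. We instead release coarse summaries of repeatedly reweighted data, using the distributed boosting loop of Daumé et al. [DPSV12] and Balcan et al. [BBFM12]. A bound of the same order, up to logarithms, also follows if each party publishes the relative-error synthetic data of Ghazi et al. [GGKKKMS25].

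Let $T=2\lceil\log(3/\alpha)\rceil$ and $\rho=1/(3T)$. Take $m$ as in (2), with a large enough constant, $|Q|=2^\nu$ and $\beta=1/(9kT)$. Each party splits its data into $T$ batches of $\lceil12m/\alpha\rceil$ records. Round $t$ proceeds as follows.

1. Give a record $z$ the weight $w_t(z)=\min\{1,2^{e_t(z)-T/2}\}$, where $e_t(z)$ counts the classifiers among $h_1,\dots,h_{t-1}$ that err on $z$.
2. Each party keeps each record $z$ of its $t$-th batch with probability $w_t(z)$. It takes the first $m$ kept records, pads with a fixed record if necessary, and shuffles them.
3. Each party uses (2) to publish estimates of the errors of all $h\in\mathcal H$ on these records.
4. Let $h_t\in\mathcal H$ minimize the largest of its $k$ estimates.

The output is the majority vote of $h_1,\dots,h_T$.

**Theorem 3.1.** *For every $\mathcal H$ and $k$, and $0<\alpha,\delta<1/2$, this protocol is $(\varepsilon,\delta)$-private and $\alpha$-learns $\mathcal H$ with*

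$$
n=O\!\left(\frac{\sqrt{d\log(1/\delta)}\,(\nu+\log(kdT))\,T^3}{\alpha\varepsilon}\right).
$$

*Proof.* A record is used in only one round. With the coins fixed, changing it replaces at most one element of the multiset in step 2. Privacy follows from that of (2) and post-processing.

All weights are at least $2^{-T/2}\ge\alpha/6$, so a batch yields at least $2m$ kept records in expectation. Given the earlier rounds, kept records are independent draws from $\mathcal D_j$ reweighted by $w_t$. By the Chernoff and Hoeffding bounds, with probability at least $2/3$ the following hold for all parties and rounds: no padding occurs, empirical errors are within $\rho$ of the reweighted errors, and estimates are within $\rho$ of the empirical errors.

In this event all estimates for $h^*$ are at most $\rho$. So $h_t$ has reweighted error at most $3\rho=1/T$ for each party, and $\mathbb E_{\mathcal D_j}w_{t+1}\le(1+1/T)\,\mathbb E_{\mathcal D_j}w_t$. Thus $\mathbb E_{\mathcal D_j}w_{T+1}\le e\,2^{-T/2}\le\alpha$. Every record on which the majority errs has $w_{T+1}=1$. ∎

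## 4 What a Private Transcript Reveals

Our hard distributions are built by randomly rounding a hidden vector. Let $\mathbb T=\mathbb R/\mathbb Z$, with the uniform probability measure, and let $q\ge2$ be an integer. Write $\theta\in\mathbb T$ as $(u+x)/q$, with $u\in\mathbb Z_q$ and $x\in[0,1)$. Let $R_q(\theta)$ be the distribution on $\mathbb Z_q$ that gives $u$ probability $\cos^2(\pi x/2)$ and $u+1$ probability $\sin^2(\pi x/2)$. For $\theta\in\mathbb T^L$, round the coordinates independently.

We need two properties of $Y\sim R_q(\theta)$. First, each $Y_l/q$ is at distance less than $1/q$ from $\theta_l$. Second, the probabilities are continuously differentiable in $\theta$. Away from multiples of $1/q$, each coordinate of the *score* $\nabla_\theta\ln\Pr[Y]$ equals $-\pi q\tan(\pi x/2)$ or $\pi q\cot(\pi x/2)$. These coordinates are independent, with mean zero and variance $\pi^2q^2$.

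We say that an input *samples $\theta$ at rate $\lambda$ through $m$ records* if its records are independent and are generated as follows. Each of $m$ designated records is, with probability $\lambda$, a fixed randomized function of a fresh draw from $R_q(\theta)$. Otherwise it has a fixed distribution, as do all remaining records. Here "fixed" means not depending on $\theta$; the functions and distributions may vary from record to record.

Fix an $(\varepsilon,\delta)$-private protocol, and let $p_\theta$ be the law of its transcript on such an input. Put

$$
\Gamma=7m\lambda\varepsilon q\sqrt L,\qquad \Delta=7m\lambda\delta qL .
$$

**Lemma 4.1.** *For almost every $\theta$,*

$$
\sum_\tau\big(\|\nabla p_\theta(\tau)\|_1-\Gamma p_\theta(\tau)\big)_+\le\Delta .
$$

*Proof.* Let $Z_i$ be the draw from $R_q(\theta)$ used by the $i$-th designated record, or $\bot$ if it uses none. The transcript is an $(\varepsilon,\delta)$-private function of $Z_1,\dots,Z_m$. Let $z_i$ be the score of $Z_i$, which is zero when $Z_i=\bot$. Then $\mathbb Ez_i=0$ and, for every fixed vector $v$,

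$$
\mathbb E|\langle v,z_i\rangle|\le\lambda\pi q\|v\|_2,\qquad \mathbb E\|z_i\|_1\le\lambda\pi qL .
$$

Let $E$ be the set of transcripts with $\|\nabla p_\theta(\tau)\|_1>\Gamma p_\theta(\tau)$. Let $g(\tau)$ be the sign vector of $\nabla p_\theta(\tau)$ on $E$, and zero elsewhere. Differentiating the product law of the $Z_i$ gives

$$
\sum_{\tau\in E}\|\nabla p_\theta(\tau)\|_1=\sum_{i=1}^m\mathbb E\langle g(\tau),z_i\rangle .
$$

Condition on $Z_i$ and put $\psi(\cdot)=\langle g(\cdot),z_i\rangle$, so that $|\psi|\le\|z_i\|_1$. Let $\tau'$ be the transcript when $Z_i$ is replaced by an independent copy. Applying privacy to the positive and negative parts of $\psi$,

$$
\mathbb E\psi(\tau)\le\mathbb E\psi(\tau')+(e^\varepsilon-1)\,\mathbb E|\psi(\tau')|+2\delta\|z_i\|_1 .
$$

Now average over $Z_i$. Since $\tau'\sim p_\theta$ is independent of $Z_i$, the first term vanishes. The other two total at most $(e^\varepsilon-1)\lambda\pi q\sqrt L\,p_\theta(E)+2\delta\lambda\pi qL$. Summing over $i$ gives at most $\Gamma p_\theta(E)+\Delta$. ∎

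### 4.1 The Posterior Is Spread Out

To handle many parties, we need a statement that fails only with probability proportional to $\delta$, plus an exponentially small term. We obtain one by applying Lemma 4.1 to the level sets of the posterior.

**Lemma 4.2.** *Suppose that $16$ divides $L$ and $\Gamma\le L/100$. Let $\theta$ be uniform on $\mathbb T^L$, let $\tau\sim p_\theta$, and let $f_\tau$ be the density of $\theta$ given $\tau$. Then*

$$
\Pr\big[f_\tau(\theta)>2^{L/8}\big]\le2^{-L/16}+100\Delta/L .
$$

*Proof.* For a nonzero Lipschitz function $F\ge0$ with mean $\bar F$, let $\operatorname{Ent}(F)=\int F\ln(F/\bar F)$. On the circle,

$$
\operatorname{Ent}(F)\le\int F\,(F/\bar F-1)\le\max F-\bar F\le\int|F'| .
$$

On a product space, $\operatorname{Ent}(F)$ is at most the sum over coordinates of the expected entropy in that coordinate with the others fixed [BLM13, Theorem 4.10]. This gives the second inequality below, and Jensen's inequality gives the first:

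$$
\bar F\,\ln\frac1{\operatorname{vol}\{F>0\}}\le\operatorname{Ent}(F)\le\int_{\mathbb T^L}\|\nabla F\|_1 . \tag{4}
$$

Let $p(\tau)=\int p_\theta(\tau)\,d\theta$, so that $f_\tau(\theta)=p_\theta(\tau)/p(\tau)$. Put $A(t)=\Pr[f_\tau(\theta)>t]$. For $t\ge2^{L/16}$, apply (4) to $F=(f_\tau-t)_+$. The set $\{F>0\}$ has volume at most $1/t$, and $\ln t\ge L/25$. Also $F\ge f_\tau/2$ wherever $f_\tau>2t$. Averaging over $\tau$ and using Lemma 4.1,

$$
\frac L{50}A(2t)\le\sum_\tau\int_{\{f_\tau>t\}}\|\nabla p_\theta(\tau)\|_1\,d\theta\le\Gamma A(t)+\Delta .
$$

Hence $A(2t)\le A(t)/2+50\Delta/L$. Iterate this $L/16$ times, starting from $t=2^{L/16}$. ∎

### 4.2 A Single Pair of Parties

Next we consider two parties whose distributions differ in one random coordinate. Take $q=2$. For $\theta\in\mathbb T^M$, let $\theta^{i,t}$ be $\theta$ with coordinate $i$ set to $t$. Note that $x_i=0$ when $x\sim R_2(\theta^{i,0})$, and $x_i=1$ when $x\sim R_2(\theta^{i,1/2})$.

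Choose $i\in[M]$ and $\theta\in\mathbb T^M$ uniformly. One party samples $\theta^{i,0}$ and another samples $\theta^{i,1/2}$, each at rate $\lambda$ through its $n$ records. All other parties have fixed distributions.

**Lemma 4.3.** *Suppose that $M\ge2^{12}$ and $\eta:=28n\lambda(\varepsilon/\sqrt M+\delta)\le10^{-4}$. Let $g_\tau:\{0,1\}^M\to[-1,1]$ be determined by the transcript, and put $\bar g_\tau(\theta)=\mathbb E_{x\sim R_2(\theta)}g_\tau(x)$. Then*

$$
\mathbb E\big[\bar g_\tau(\theta^{i,1/2})-\bar g_\tau(\theta^{i,0})\big]\le1/5 .
$$

*Proof.* Fix $i$ and $\theta$. Let $P_{s,t}$ be the law of the transcript when the two parties use $\theta^{i,s}$ and $\theta^{i,t}$. When they use the same vector, we are in the setting of Lemma 4.1 with $m=2n$ and $L=M$, and $P_{t,t}=p_{\theta^{i,t}}$. Any two of the laws $P_{t,t}$ are within total variation distance

$$
V=\frac12\int_0^1\sum_\tau|\partial_ip_{\theta^{i,t}}(\tau)|\,dt .
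$$

Averaging over $i$ and $\theta$, Lemma 4.1 gives $\mathbb EV\le(\Gamma+\Delta)/M=\eta$.

Let $\operatorname{BC}(P,Q)=\sum_\tau\sqrt{P(\tau)Q(\tau)}$, and recall that $1-\operatorname{BC}\le\operatorname{TV}\le\sqrt{2(1-\operatorname{BC})}$. By (1), we can write $P_{s,t}(\tau)=a_s(\tau)b_t(\tau)$. Since $\sqrt{a_0a_{1/2}}\le(a_0+a_{1/2})/2$,

$$
1-V\le\operatorname{BC}(P_{0,0},P_{1/2,1/2})\le\tfrac12\operatorname{BC}(P_{0,0},P_{0,1/2})+\tfrac12 .
$$

Thus $\operatorname{TV}(P_{0,0},P_{0,1/2})\le2\sqrt V$. For every $t$, it follows that

$$
\operatorname{TV}(P_{t,t},P_{0,1/2})\le\min\{1,\,2\sqrt V+V\}\le3\sqrt V .
$$

The coordinates of the score are orthogonal with variance $4\pi^2$, so Bessel's inequality gives $\|\nabla\bar g_\tau\|_2\le2\pi$. The expectation in the lemma is therefore at most

$$
\mathbb E_{i,\theta}\int_0^{1/2}\mathbb E_{\tau\sim P_{0,1/2}}|\partial_i\bar g_\tau(\theta^{i,t})|\,dt
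\;\le\;
\mathbb E_{i,\theta}\int_0^{1}\mathbb E_{\tau\sim P_{t,t}}|\partial_i\bar g_\tau(\theta^{i,t})|\,dt+3\pi\,\mathbb E\sqrt V .
$$

In the first term on the right, $\theta^{i,t}$ is uniform and $i$ is independent of $(\theta^{i,t},\tau)$. That term is thus at most $2\pi/\sqrt M$. The total is at most $2\pi/64+3\pi/100<1/5$. ∎

This lemma alone says little about large $k$. If many pairs share the coordinate $i$, they can find it by averaging noisy coordinate means. If they have independent coordinates, a class that fits them all has size exponential in $k$. We need a short secret that determines all their coordinates while making them appear independent.

## 5 Hiding a Secret from Many Parties

Let $r\ge6$, let $M$ be a multiple of $16$, and let $L=rM$. View $\omega\in\mathbb T^L$ as an $r\times M$ array, which we call a *mask*. A *key* $s\in[M]^r$ selects one entry from each row, and we write

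$$
\omega[s]=\sum_{t=1}^r\omega_{t,s_t}\in\mathbb T .
$$

Put $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$. Call a measurable function $F:\mathbb T^L\to[0,2^{L/8}]$ *flat* if $\int F\le1$.

### 5.1 A Short List of Keys

We first find a list of keys on which every flat function has only polynomial Fourier weight. Using all $M^r$ keys would lose the optimal exponent in the number of parties.

**Lemma 5.1.** *There is a list $S$ of $N=2^{r-1}$ keys such that, for every flat $F$ and every integer $\kappa\ne0$,*

$$
\sum_{s\in S}\Big|\int F(\omega)\,\mathrm e(\kappa\,\omega[s])\,d\omega\Big|^2\le C_0L^4,
$$

*where $C_0$ is an absolute constant.*

*Proof.* The image of the measure $F\,d\omega$ under $\omega\mapsto\kappa\omega$ again has a flat density, so it suffices to treat $\kappa=1$. Write $\hat F(s)$ for the integral.

*Step 1: all keys.* For independent uniform phases $\zeta_l$ and an integer $p\ge1$, expanding the power gives

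$$
\mathbb E\Big|\sum_la_l\zeta_l\Big|^{2p}\le p!\,\Big(\sum_l|a_l|^2\Big)^p .
$$

Apply this one row at a time, using the triangle inequality in $L_p$ between rows. Every $\Phi=\sum_sa_s\mathrm e(\omega[s])$ then satisfies $\|\Phi\|_{2p}^2\le p^r\sum_s|a_s|^2$.

Take $p=M/16$ and $a_s=\overline{\hat F(s)}$, and let $\Sigma=\sum_{s\in[M]^r}|\hat F(s)|^2$. By Hölder's inequality and flatness,

$$
\Sigma=\int F\Phi\le\Big(\int F|\Phi|^{2p}\Big)^{1/(2p)}\le2^r\|\Phi\|_{2p}\le2^rp^{r/2}\sqrt\Sigma .
$$

So $\Sigma\le(M/4)^r$. That is, the average of $|\hat F(s)|^2$ over all keys is at most $4^{-r}$.

*Step 2: describing the large coefficients.* Fix a level $\xi=2^{-i}$ with $1\le i\le\lfloor r/2\rfloor$. Draw $u=O(r\log M/\xi^2)$ independent points with density $F$. The missing mass is assigned to a null point that contributes zero. By Hoeffding's inequality and a union bound, some outcome has empirical averages of $\mathrm e(\omega[s])$ within $\xi/8$ of $\hat F(s)$ for all $M^r$ keys.

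Round the points to multiples of $4^{-r}$. This changes each average by at most $2\pi r4^{-r}\le\xi/8$. Let $E$ be the set of keys whose rounded average has modulus at least $3\xi/4$. Then

$$
\{s:|\hat F(s)|\ge\xi\}\subseteq E\subseteq\{s:|\hat F(s)|\ge\xi/2\}.
$$

By Step 1, $E$ has density at most $4^{1-r}/\xi^2\le2/N$. As $F$ varies, at most $(4^{rL}+1)^u\le2^{3rLu}$ different sets $E$ arise.

*Step 3: choosing the list.* Choose the $N$ keys independently and uniformly. For $v\ge9$, a set of density at most $2/N$ receives $v$ or more keys with probability at most $2^v/v!\le2^{-v}$. Take $v=4rLu$, and apply a union bound over the sets and levels. We obtain a list in which, for every flat $F$ and every level $\xi$, only $O(r^2L\log M/\xi^2)$ keys have $|\hat F(s)|\ge\xi$.

Keys with $\xi\le|\hat F(s)|\le2\xi$ therefore contribute $O(r^2L\log M)$ to the sum. Keys below the last level contribute at most $N2^{1-r}=1$. The total is $O(r^3L\log M)=O(L^4)$. ∎

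### 5.2 Planting the Same Key Everywhere

Consider $J$ disjoint pairs of parties. Pair $j$ has $w$ masks $\omega_j=(\omega_{j,1},\dots,\omega_{j,w})$, and its records depend on no other masks. With all other masks fixed, the input samples $\omega_{j,a}$ at rate $\lambda$ through the $2n$ records of pair $j$. Any unpaired party has a fixed distribution.

Let $W(x)=8(1-8|x|)_+$, where $|x|$ is the distance to $0$ in $\mathbb T$. This is a probability density supported on $[-1/8,1/8]$. It is the convolution of the uniform density on $[-1/16,1/16]$ with itself, so its Fourier coefficients are nonnegative and sum to $W(0)=8$.

Fix bits $c_{j,a}\in\{0,1\}$, and compare two experiments.

- **Free:** all masks are independent and uniform.
- **Planted:** one key $s$ is drawn uniformly from $S$. Given $s$, the masks are independent, and $\omega_{j,a}$ has density $W(\omega_{j,a}[s]-c_{j,a}/2)$.

In the planted experiment, the key reads every bit $c_{j,a}$ from its mask. The next lemma shows that a private protocol cannot tell the difference. We let the test depend on one pair's masks because the error of a classifier on that pair depends on them.

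**Lemma 5.2.** *Suppose that $n\lambda\varepsilon q\le\sqrt L/1400$ and $14n\lambda\delta q\le2^{-r}$. For every pair $j_0$ and every measurable $\phi(\tau,\omega_{j_0})\in[0,1]$,*

$$
\mathbb E_{\rm planted}\,\phi\ge\mathbb E_{\rm free}\,\phi-6\sigma,\qquad\text{where }\ \sigma^2=C_1J\,64^wL^4\,2^{-r}
$$

*and $C_1$ is an absolute constant.*

*Proof.* We may assume $j_0=1$ and $\sigma\le1$. Unmarked expectations refer to the free experiment together with an independent uniform $s\in S$. Let

$$
W_{j,s}=\prod_{a=1}^wW(\omega_{j,a}[s]-c_{j,a}/2).
$$

Put $\phi_1=\phi$ and $\phi_j=1$ for $j\ge2$, and define $v_j=\mathbb E[\phi_j\,(W_{j,s}-1)\mid\tau,s]$.

By (1), the tuples $\omega_1,\dots,\omega_J$ remain independent given $\tau$. Hence

$$
\mathbb E_{\rm planted}\,\phi=\mathbb E\Big[\phi\prod_jW_{j,s}\Big]=\mathbb E\Big[\big(\mathbb E[\phi\mid\tau]+v_1\big)\prod_{j\ge2}(1+v_j)\Big], \tag{5}
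$$

and all factors on the right are nonnegative.

*Each $v_j$ is small.* Expanding $W$ in its Fourier series writes $W_{j,s}-1$ as a combination of the characters

$$
\chi_{\kappa,s}=\prod_a\mathrm e(\kappa_a\,\omega_{j,a}[s]),\qquad\kappa\in\mathbb Z^w\setminus\{0\}.
$$

The coefficients do not depend on $s$, and their moduli sum to at most $8^w$.

Fix $\kappa$, and choose $a$ with $\kappa_a\ne0$. Condition on $\tau$ and on all masks except $\omega_{j,a}$, and let $f$ be the conditional density of $\omega_{j,a}$. The other factors of $\chi_{\kappa,s}$ are now constants of modulus one. Split $f\phi_j$ into the flat function $f\phi_j\mathbf 1[f\le2^{L/8}]$ and a remainder of mass $\beta\le1$. Neither part depends on $s$.

Our assumptions say that $\Gamma\le L/100$ and $\Delta/L\le2^{-r}$ for $m=2n$. Since $L/16\ge r$, Lemma 4.2 gives $\mathbb E\beta\le101\cdot2^{-r}$. By Jensen's inequality and Lemma 5.1,

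$$
\mathbb E\big|\mathbb E[\phi_j\chi_{\kappa,s}\mid\tau,s]\big|^2\le2C_0L^4/N+2\,\mathbb E\beta^2\le C_1L^42^{-r}.
$$

The triangle inequality in $L_2$ now gives $\mathbb Ev_j^2\le\sigma^2/J$.

*The $v_j$ add in squares.* For distinct $j,j'\ge2$, conditional independence gives

$$
\mathbb E[v_jv_{j'}]=\mathbb E[(W_{j,s}-1)(W_{j',s}-1)]=0 .
$$

Therefore the variable

$$
U=\Big|\sum_{j\ge2}v_j\Big|+4\sum_{j\ge2}v_j^2
$$

satisfies $\mathbb EU\le\sigma+4\sigma^2\le5\sigma$.

We claim that $\prod_{j\ge2}(1+v_j)\ge(1-U)_+$. This is immediate if $\sum_{j\ge2}v_j^2\ge1/4$. Otherwise each $|v_j|\le1/2$, and the claim follows from $\ln(1+v)\ge v-v^2$ and $e^x\ge1+x$. So the integrand in (5) is at least $\mathbb E[\phi\mid\tau]-|v_1|-U$. Taking expectations proves the lemma. ∎

## 6 The $k$-Party Lower Bound

We now assemble the hard instance. Its parameters are positive integers $\ell,r,G,B$. Put

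$$
M=2^\ell,\qquad L=rM,\qquad q=8r,\qquad K=GB .
$$

There are $K$ *blocks*, divided into $G$ *groups* of $B$ blocks each. We identify $[M]$ with $\{0,1\}^\ell$, and take $S$ from Lemma 5.1.

**The class.** An example is either a dummy point $\bot$ or a tuple

$$
(b,x,y_1,\dots,y_\ell)\in[K]\times\{0,1\}^M\times(\mathbb Z_q^L)^\ell .
$$

A classifier is specified by one key from $S$ for each group. It labels $\bot$ with $+1$. On any other example, it takes the key $s$ of the group containing $b$ and computes an *address* $i\in\{0,1\}^\ell$. The bit $i_a$ is $0$ if $(y_a/q)[s]$ is at distance less than $1/4$ from $0$ in $\mathbb T$, and is $1$ otherwise. The label is $2x_i-1$. Thus

$$
\log|\mathcal H|\le Gr,\qquad\log|\mathcal X|\le1+\log K+M+\ell L\log q . \tag{6}
$$

**The distributions.** Let $\alpha\le1/30$ and $\lambda=30\alpha/K$. Form $J=\lfloor k/2\rfloor$ pairs $(P_j^-,P_j^+)$. A leftover party holds only copies of $(\bot,+1)$. For each pair $j$ and block $b$, independently choose a uniform address $i_{j,b}\in\{0,1\}^\ell$ and a uniform $\theta_{j,b}\in\mathbb T^M$. The pair also has masks $\omega_{j,b,1},\dots,\omega_{j,b,\ell}$ for this block.

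A record of either party in pair $j$ belongs to each block with probability $\lambda$, and is otherwise $(\bot,+1)$. In block $b$, write $i=i_{j,b}$ and $\theta=\theta_{j,b}$. The parts of the record are drawn independently as follows.

- Both parties draw $y_a\sim R_q(\omega_{j,b,a})$ for each $a\in[\ell]$.
- Party $P_j^-$ draws $x\sim R_2(\theta^{i,0})$ and uses the label $-1$.
- Party $P_j^+$ draws $x\sim R_2(\theta^{i,1/2})$ and uses the label $+1$.

Within one group, each pair has $w=B\ell$ masks. We draw the masks of a group from either the free or the planted experiment, where the bit planted in $\omega_{j,b,a}$ is the $a$-th bit of $i_{j,b}$. Different groups are independent.

When all groups are planted, the distributions are realizable. Indeed, $\omega_{j,b,a}[s]$ is within $1/8$ of half its planted bit, and rounding changes this sum by less than $r/q=1/8$. So the classifier given by the planted keys always recovers $i_{j,b}$, and hence the label.

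### 6.1 Analysis

We first prove a bound in terms of the parameters of the construction, and then choose those parameters.

**Lemma 6.1.** *There is an absolute constant $C_2\ge1$ with the following property. Suppose that $k\ge2$, $\ell\ge12$, and*

$$
2^r\ge C_2\,k\,G^2L^4\,64^{B\ell},\qquad n\delta\le\frac{2^{-r}}{112\,r},\qquad n\le\frac{K\sqrt L}{3\cdot10^7\,\alpha\varepsilon r}. \tag{7}
$$

*Then no $(\varepsilon,\delta)$-private $k$-party protocol $\alpha$-learns $\mathcal H$ with $n$ records per party.*

*Proof.* The conditions give $r\ge48$, $14n\lambda\delta q\le2^{-r}$, and

$$
n\lambda\varepsilon\le10^{-6}\sqrt L/r\le10^{-6}\sqrt M .
$$

So the numerical assumptions of Lemmas 4.3 and 5.2 hold.

Let $X_{j,b}\in[0,1]$ be the error of the output classifier conditioned on block $b$, averaged over the distributions of $P_j^-$ and $P_j^+$. It is a function of $\tau$ and of the address, vector and masks indexed by $(j,b)$.

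First suppose that all groups are free. Condition on all masks, and on all addresses and vectors except $i=i_{j,b}$ and $\theta=\theta_{j,b}$. These two remain uniform and independent. Let $g_\tau(x)$ be the output classifier's value at $(b,x,y_1,\dots,y_\ell)$, averaged over the $y_a$. Then

$$
X_{j,b}=\frac12-\frac14\big(\bar g_\tau(\theta^{i,1/2})-\bar g_\tau(\theta^{i,0})\big),
$$

so Lemma 4.3 gives $\mathbb EX_{j,b}\ge0.45$.

Now switch the groups from free to planted, one at a time. At each step, condition on all addresses, all vectors $\theta_{j',b'}$, and the masks of the other groups. These have the same joint law before and after the switch. Lemma 5.2, with $\phi=X_{j,b}$ and $w=B\ell$, shows that $\mathbb EX_{j,b}$ falls by at most $6\sigma$. For large enough $C_2$, the first condition in (7) gives $6G\sigma\le0.05$.

Let $X$ be the average of $X_{j,b}$ over all pairs and blocks. With all groups planted, we have shown that $\mathbb EX\ge0.4$. The error on the mixture is at least $(2J/k)\cdot30\alpha X\ge20\alpha X$. The distributions are realizable, so a protocol that $\alpha$-learns $\mathcal H$ has $X\le1/20$ with probability at least $2/3$. This gives $\mathbb EX\le1/20+1/3<0.4$, a contradiction. ∎

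**Theorem 6.2.** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Let $d,\nu,k$ be positive integers, put $\Lambda=\lceil\log(d\nu)\rceil$, and suppose that*

$$
2\le k\le2^{(1-\gamma)\nu},\qquad\nu\ge C\Lambda,\qquad d\ge C\Lambda^2(\Lambda+\log k).
$$

*Then there is a class $\mathcal H$ of at most $2^\nu$ classifiers on at most $2^d$ points for which the following holds, for all $\alpha\le1/30$ and $\varepsilon\le1$. If an $(\varepsilon,\delta)$-private protocol among any number of parties from $2$ to $k$ $\alpha$-learns $\mathcal H$ with $n$ records per party, and $\delta\le1/(n\,k^{1+\gamma}(d\nu)^{22})$, then*

$$
n\ge\frac{\nu\sqrt d}{C\,\alpha\varepsilon\,\Lambda^2(\Lambda+\log k)} .
$$

*Proof.* Choose

$$
r=\lceil(1+\gamma)\log k\rceil+20\Lambda,\qquad G=\lfloor\nu/r\rfloor,\qquad B=1+\Big\lfloor\frac{\gamma\log k}{6\Lambda}\Big\rfloor ,
$$

and let $M=2^\ell$ be the largest power of two not exceeding $d/(8r\Lambda^2)$. We take $C$ large, which also forces $d$ and $\nu$ to be large.

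*Size of the class.* We have $r\le(1-\gamma^2)\nu+21\Lambda\le\nu$, so $G\ge\nu/(2r)$ and $G\ge1$. We also have $r\le21(\Lambda+\log k)$, so $M\ge2^{12}$. Since $B\le r$, we get $K\le\nu$. Each of $\ell$, $\log q$ and $\log K$ is at most $\Lambda$. By (6), $\log|\mathcal H|\le\nu$ and $\log|\mathcal X|\le1+\Lambda+d/8+d/8\le d$.

*The first two conditions of (7).* We have

$$
64^{B\ell}\le2^{6\Lambda}k^\gamma,\qquad G^2L^4\le2^{4\Lambda},\qquad C_2\le2^{10\Lambda}.
$$

Since $2^r\ge k^{1+\gamma}2^{20\Lambda}$, the first condition holds for $k$ parties, and hence for fewer. The second holds because

$$
112\,r\,2^r\le224\,\nu\,k^{1+\gamma}(2d\nu)^{20}\le k^{1+\gamma}(d\nu)^{22}.
$$

*The resulting bound.* By Lemma 6.1, the third condition of (7) must fail. Now $B\ge\gamma(\Lambda+\log k)/(12\Lambda)$, so $K=GB\ge\gamma\nu/(504\Lambda)$. Also $L\ge d/(16\Lambda^2)$. Substituting these bounds and $r\le21(\Lambda+\log k)$ proves the theorem. ∎

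Theorems 3.1 and 6.2 agree up to a factor polylogarithmic in $d,\nu,k,1/\alpha$ and $1/\delta$. For classes of polynomial size, they also locate the number of parties at which collaboration starts to help.

**Corollary 6.3.** *Fix $\gamma\in(0,1)$, $\alpha\le1/30$ and $\varepsilon\le1$. There is a constant $C'$ such that, for all large $d$ and $\delta=d^{-C'}$, some class $\mathcal H$ of $d^{O(1)}$ classifiers on $d$-bit examples has the following properties.*

1. *For every $2\le k\le|\mathcal H|^{1-\gamma}$, privately $\alpha$-learning $\mathcal H$ requires $\Omega(\sqrt d/\log^2d)$ records per party, and $O(\sqrt d\log^{3/2}d)$ suffice.*
2. *For $k\ge C'|\mathcal H|\log|\mathcal H|$, one record per party suffices.*

*Proof.* Apply Theorem 6.2 with $\nu=\lceil3C\log d\rceil$ and with $\lfloor2^{(1-\gamma)\nu}\rfloor$ as the largest number of parties. For large $C'$, its condition on $\delta$ holds whenever $n\le\sqrt d$. This gives the lower bound. The upper bounds are Theorem 3.1 and (3). ∎

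## 7 Conclusion

We have determined, up to logarithmic factors, the worst-case sample complexity of privately learning a finite class from heterogeneous parties without a trusted server. For some classes, a protocol needs either about $\sqrt d$ records at every party or nearly as many parties as there are classifiers.

Our bounds leave a gap of about $\log k\sqrt{\log(1/\delta)}$, apart from logarithms in the other parameters, and this gap matters when $k$ is exponentially large. The lower bound also applies to agnostic learning and to pure differential privacy, but we do not claim that it is tight in those settings.

## References

- [AFNNTZ26] H. Asi, V. Feldman, J. Nelson, H. L. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789, 2026.
- [BBFM12] M.-F. Balcan, A. Blum, S. Fine, Y. Mansour. Distributed learning, communication complexity and privacy. COLT 2012.
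- [BJKS04] Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. JCSS, 2004.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BNO08] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: simultaneously solving how and what. CRYPTO 2008.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CU21] A. Cheu, J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. STOC 2021.
- [CWZ23] T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv, 2023.
- [DPSV12] H. Daumé III, J. M. Phillips, A. Saha, S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. ALT 2012.
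- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
- [GGKKKMS25] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, S. Sachdeva. PREM: privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
- [GKKRW07] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. STOC 2007.
- [HR10] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- [KLNRS08] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? FOCS 2008.
- [LR23] A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. ICLR 2023.
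- [Mau92] U. Maurer. Conditionally-perfect secrecy and a provably-secure randomized cipher. Journal of Cryptology, 1992.
- [MMPRTV10] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS 2010.
- [RRST16] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.
- [RV08] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. Communications on Pure and Applied Mathematics, 2008.
- [Ull18] J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638, 2018.
- [Vad04] S. Vadhan. Constructing locally computable extractors and cryptosystems in the bounded-storage model. Journal of Cryptology, 2004.
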